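\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Mass thresholds under control of the sensitivity]{Mass thresholds for a Keller--Segel model with controlled chemotactic sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Keller--Segel system without logistic term on a smooth bounded planar domain, the sensitivity being a measurable control $f(x,t)$. For $f\equiv\chi$, a population of normalized mass $m<4\pi$ stays bounded. We ask whether a control that only weakens the sensitivity, $0\le f\le\chi$, can make such a population collapse. The free energy need not be monotone for these controls. We prove that collapse is impossible if the cells diffuse at least twice as fast as the chemical: for $m<4\pi$ the density is bounded uniformly in time and in the control. For arbitrary diffusivities, the same holds for $m<m_Q\approx11.70$, about $93\%$ of $4\pi$. For signed or matrix-valued controls with $|f|\le\chi$, we obtain boundedness for every $m<4\pi$, provided that the chemical equation is elliptic, or that the ratio of cell to chemical diffusivity is below a constant depending on $m$. Intermediate ratios with $m_Q\le m<4\pi$ are left open. The proofs rest on Liouville theorems for ancient solutions, in which the sharp constant comes from B\"ar's eigenvalue bound for the Dirac operator on the sphere.
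\end{abstract}

\maketitle

\section{Introduction, problem formulation and main results}

This section sets out the controlled model and our question about it, states the answers, and compares them with earlier work.

\subsection{Mathematical formulation of the problem}
Let $\Omega\subset\R^2$ be a bounded domain with smooth boundary and outer normal $\nu$, and write $\Omega_T:=\Omega\times(0,T)$. We study
\begin{equation}\label{KS}
\begin{cases}
\partial_tu-D_u\Delta u+\nabla\cdot(uf\nabla v)=0&\text{in }\Omega_T,\\
\partial_tv-D_v\Delta v+\alpha v=\beta u&\text{in }\Omega_T,\\
(D_u\nabla u-uf\nabla v)\cdot\nu=\partial_\nu v=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0&\text{in }\Omega,
\end{cases}
\end{equation}
where
\begin{itemize}
\item $u$ is the density of the cells and $v$ that of the chemical they produce;
\item $D_u,D_v,\alpha,\beta$ are positive constants;
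\item the control $f$ is bounded and measurable on $\Omega\times(0,\infty)$, with values in $\R$ or in the $2\times2$ matrices, in which case $|f|$ is the operator norm;
\item $0\le u_0\in L^\infty(\Omega)$, and $0\le v_0\in W^{2,4}(\Omega)$ with $\partial_\nu v_0=0$.
\end{itemize}
The \emph{elliptic version} of \eqref{KS} is obtained by deleting $\partial_tv$ and the initial condition for $v$.

Simpor\'e, Warma and Yapu \cite{SWY} introduced this control mechanism, with a source $ru-\mu u^2$, $\mu>0$, in the first equation. Under box constraints $\xi_1\le f\le\xi_2$ they minimize
\begin{equation}\label{cost}
J=\gamma_u\|u-u_d\|_{L^2(\Omega_T)}^2+\gamma_{\rm taxis}\|uf\nabla v\|_{L^2(\Omega_T)}^2+\gamma_f\|f\|_{L^4(\Omega_T)}^4+\gamma_T\|u(T)-u_T\|_{L^2(\Omega)}^2 .
\end{equation}
Their global estimates start from the damping $-\mu u^2$. Their first numerical experiment, however, has no source and uses a box of the form $[0,\chi]$. Solutions can then blow up, and the relevant parameter is the normalized mass
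\[
m:=\frac{\beta\chi}{D_uD_v}\int_\Omega u_0\,dx .
\]
For $f\equiv\chi$, all solutions with $m<4\pi$ are bounded. Our question is the following.

\smallskip
\emph{Can a population with $m<4\pi$ be made to collapse by weakening its chemotactic response at well chosen places and times?}

\subsection{Statement of the main results}

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{KS} on $[0,T]$ is a pair $(u,v)$ such that
\begin{itemize}
\item $0\le u\in L^\infty(\Omega_T)\cap L^2(0,T;H^1(\Omega))$, $\partial_tu\in L^2(0,T;(H^1(\Omega))')$ and $u(0)=u_0$;
\item $\langle\partial_tu,\varphi\rangle+\int_\Omega(D_u\nabla u-uf\nabla v)\cdot\nabla\varphi\,dx=0$ for all $\varphi\in H^1(\Omega)$ and a.e.\ $t$;
\item $v$ is the strong solution of the linear chemical equation with source $\beta u$.
\end{itemize}
A class of controls \emph{cannot cause collapse} if, for every $f$ in the class, there is a unique solution on every interval $[0,T]$, and
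\[
\sup_f\ \sup_{t>0}\Big(\|u(t)\|_{L^\infty(\Omega)}+\|\nabla v(t)\|_{L^\infty(\Omega)}\Big)<\infty .
\]
\end{definition}

Let $Q\in H^1(\R^2)$ be the positive radial solution of $\Delta Q-Q+Q^3=0$, and set
\[
m_Q:=\int_{\R^2}Q^2\,dx\approx11.70\approx0.93\cdot4\pi .
\]
Our first main result concerns attractive scalar controls.

\begin{theorem}\label{thm1}
Assume one of the following conditions.
\begin{enumerate}
\item[(a)] $D_u\ge2D_v$ and $m<4\pi$.
\item[(b)] $D_u,D_v>0$ are arbitrary and $m<m_Q$.
\end{enumerate}
Then the scalar controls with $0\le f\le\chi$ cannot cause collapse in \eqref{KS}.
\end{theorem}

The second main result allows repulsion, rotation and anisotropy. It includes the diagonal controls proposed in \cite[Remark 1.4]{SWY}.

\begin{theorem}\label{thm2}
Let $m<4\pi$. The matrix-valued controls with $|f|\le\chi$ cannot cause collapse
\begin{enumerate}
\item[(a)] in the elliptic version of \eqref{KS};
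\item[(b)] in \eqref{KS} itself if $D_u\le\tau_0D_v$, where $\tau_0>0$ depends only on $m$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Optimal controls without damping]\label{cor}
Assume (a) or (b) of Theorem \ref{thm1}. Let $T>0$, let $0\le\xi_1\le\xi_2\le\chi$ be measurable, let $u_d\in L^2(\Omega_T)$ and $u_T\in L^2(\Omega)$, and let the weights in \eqref{cost} be nonnegative. Then $J$ attains its minimum over the solutions of \eqref{KS} with $\xi_1\le f\le\xi_2$.
\end{corollary}

\begin{remark}
(i) The constant $4\pi$ cannot be increased. Already for $f\equiv\chi$ there are unbounded solutions with $m$ arbitrarily close to $4\pi$; see \cite{HW} for \eqref{KS} on simply connected domains and \cite{SS} for the elliptic version.

(ii) No regularity is required of $f$. The bounds therefore also apply to solutions driven by any feedback law $f=S(x,t,u,v,\nabla v)$ with values in the stated sets.

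(iii) We do not settle the question when $m_Q\le m<4\pi$ and $\tau_0(m)<D_u/D_v<2$. The constant $\tau_0$ comes from a compactness argument and is not explicit.
\end{remark}

\subsection{Novelty, motivation and background}
Use the units of Section \ref{sec2}, in which $\chi=1$ and $\tau=D_u/D_v$. The classical proof of the $4\pi$ threshold relies on the decay of the free energy. For a scalar control, the derivative of that energy acquires the term
\[
-\int_\Omega(1-f)\,u\,\nabla v\cdot\nabla(\log u-v)\,dx,
\]
which has no sign and scales like the dissipation. Moreover, weaker chemotaxis can mean faster aggregation. In the whole plane,
\[
\frac d{dt}\int|x|^2u\,dx=4\int u\,dx+2\int fu\,x\cdot\nabla v\,dx .
\]
Switching $f$ off where $x\cdot\nabla v>0$ makes this derivative smaller than it is for $f\equiv1$. For instance, two separated clusters can be driven towards each other by their own fields.

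We replace the free energy by truncated forms of two other quantities,
\begin{equation}\label{two}
\int\sqrt u\,dx\quad(\text{elliptic case}),\qquad\int\Big(\frac{e^{\tau v}}u\Big)^{\frac1{2(\tau-1)}}dx\quad(\tau\ge2).
\end{equation}
In the plane and for mass below $8\pi$, the first formally increases and the second formally decreases, whichever admissible control is used. In both cases the constant $8\pi$ comes from B\"ar's inequality \cite{Bar}, which says that every Dirac eigenvalue $\lambda$ on a two-sphere satisfies $\lambda^2\,\mathrm{Area}\ge4\pi$. We apply it to the conformal metric $u\,dx^2$, whose area is the mass of the cells. Reflection at the boundary turns $8\pi$ into $4\pi$.

\subsection{Existing results on mass thresholds}
For constant sensitivity, global existence below $4\pi$ is due to Nagai, Senba and Yoshida \cite{NSY}, Biler \cite{Bil}, and Gajewski and Zacharias \cite{GZ}. Recent work reaches the critical mass itself (Horstmann \cite{Hor} on domains, Hosono \cite{Hos} in the plane) and includes a fluid (Du, Wang and Zhang \cite{DWZ}). Espejo and Wu \cite{EW} found the critical mass of the elliptic model in the plane when the sensitivity is a constant rotation. For variable tensor-valued sensitivities with a consumed signal, see Winkler \cite{Win15}. We know of no earlier sharp threshold for a produced signal and arbitrary measurable sensitivities, even in the elliptic case.

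Several of our tools have predecessors. For constant sensitivity and mass $8\pi$, Blanchet, Carlen and Carrillo \cite{BCC} used a Lyapunov functional containing $\int\sqrt u$, together with the inequality of Del Pino and Dolbeault \cite{DD}. Integrals of products of powers of $u$ and $v$ are familiar for singular sensitivities \cite{Win11}. The constant $2m_Q$ is the one given by the entropy method of J\"ager and Luckhaus \cite{JL} for the elliptic model with constant sensitivity; see \cite{BDP}. The reduction of a priori bounds to Liouville theorems goes back to Gidas and Spruck \cite{GS}. It was recently applied to chemotaxis with signal consumption in \cite{CNS}, by following a fixed amount of mass from the distant past; Lemma \ref{lem:crit} is in the same spirit. What is new here is the use of B\"ar's inequality to make \eqref{two} monotone for all admissible controls, and the functional \eqref{L} behind Theorem \ref{thm1}(b).

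\subsection{Structure of the paper}
Section \ref{sec2} collects known results. Theorem \ref{thm1} is proved in Section \ref{sec3}, Theorem \ref{thm2} in Section \ref{sec4}, and Corollary \ref{cor} in Section \ref{sec5}. Appendix \ref{app} proves B\"ar's inequality in the form that we need.

\section{Notations, functional setup and some known results}\label{sec2}

Take $D_ut$ as the new time, and replace $(u,v,f)$ by $\big(\frac{\beta\chi}{D_uD_v}u,\frac\chi{D_u}v,\frac f\chi\big)$. The equations become
\begin{equation}\label{N}
\partial_tu=\Delta u-\nabla\cdot(uf\nabla v),\qquad\tau\partial_tv=\Delta v-\alpha_0v+u,\qquad\int_\Omega u_0\,dx=m,
\end{equation}
with $\tau=D_u/D_v$ and $\alpha_0=\alpha/D_v$. We represent the elliptic version by $\tau=0$. The control takes values in one of the compact convex sets
\[
\K_+:=\{sI:\ 0\le s\le1\},\qquad\K_1:=\{A\in\R^{2\times2}:\ |A|\le1\}.
\]
We write $\|\cdot\|_p$ for spatial $L^p$ norms. Integrals without a domain are taken over $\R^2$.

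The Neumann heat semigroup $S(t)$ satisfies \cite[Lemma 1.3]{Win10}
\begin{equation}\label{SG}
\|\nabla S(t)\varphi\|_{p_2}\le Ct^{-\frac12-\frac1{p_1}+\frac1{p_2}}\|\varphi\|_{p_1},\qquad t>0,\quad1\le p_1\le p_2\le\infty,
\end{equation}
and so does the heat semigroup $e^{t\Delta}$ of $\R^2$. With the convention $t/0=\infty$,
\begin{equation}\label{Duh}
v(t)=e^{-\alpha_0t/\tau}S(t/\tau)v_0+\int_0^{t/\tau}e^{-\alpha_0s}S(s)\,u(t-\tau s)\,ds,
\end{equation}
the first term being absent if $\tau=0$. That term is bounded in $W^{2,4}(\Omega)\subset W^{1,\infty}(\Omega)$, so
\begin{equation}\label{gradv}
\|\nabla v(t)\|_\infty\le C\Big(1+\sup_{s\le t}\|u(s)\|_\infty\Big).
\end{equation}

By \eqref{SG} and its dual form, the usual contraction argument in $L^\infty(\Omega_{t_*})$ gives a unique local solution. The time $t_*>0$ and the bound on $[0,t_*]$ do not depend on $f$. The solution is nonnegative, conserves mass, and continues as long as $u$ stays bounded. We also recall that bounded weak solutions of $\partial_tu=\Delta u-\nabla\cdot F$, with $F$ bounded, obey local H\"older and local $L^2_tH^1_x$ estimates, up to a smooth boundary with the no-flux condition \cite[Chapter VI]{Lie}.

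The following inequalities hold for $h\in H^1(\R^2)$.
\begin{itemize}
\item The sharp Gagliardo--Nirenberg inequalities of Weinstein \cite{Wei} and of Del Pino and Dolbeault \cite{DD}:
\begin{align}
\int h^4&\le\frac2{m_Q}\int h^2\int|\nabla h|^2,\label{GN4}\\
\int h^6&\le\frac1\pi\int h^4\int|\nabla h|^2.\label{GN6}
\end{align}
Testing \eqref{GN4} with a Gaussian confirms that $m_Q\le4\pi$.
\item Moser's inequality \cite{Mos}: if $\{h\ne0\}$ has finite measure, then
\begin{equation}\label{MT}
\int_{\{h\neq0\}}e^h\le C\,|\{h\ne0\}|\,\exp\Big(\frac{\|\nabla h\|_2^2}{16\pi}\Big).
\end{equation}
\end{itemize}

The next lemma is a consequence of B\"ar's inequality. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:Bar}
Let $0\le\rho\in L^1(\R^2)\cap L^\infty(\R^2)$ with $\int\rho\le M$.
\begin{enumerate}
\item[(a)] If $\psi\in H^1(\R^2)$ is real, has compact support and vanishes on $\{\rho=0\}$, then
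\[
\int\sqrt\rho\,\psi^2\le\frac M{4\pi}\int_{\{\rho>0\}}\frac{|\nabla\psi|^2}{\sqrt\rho}.
\]
\item[(b)] If $q=-\frac x{2\pi|x|^2}*\rho$, then
\[
\int\sqrt\rho\,|q|^2\le\frac M{4\pi}\int\rho^{3/2}.
\]
\end{enumerate}
\end{lemma}

\section{Proof of the main Theorem \ref{thm1}}\label{sec3}

We first reduce the theorem to a Liouville property, and then prove that property in each of the two cases.

\subsection{Reduction to ancient solutions}

\begin{definition}
Let $\tau\ge0$, $M>0$ and $\K\in\{\K_+,\K_1\}$. We denote by $\mathcal A(\tau,\K,M)$ the set of bounded continuous functions $u\ge0$ on $\R^2\times(-\infty,0]$ such that $\int u(t)\le M$ for all $t$ and
\begin{equation}\label{anc}
\partial_tu=\Delta u-\nabla\cdot(ufq),\qquad q(t):=\int_0^\infty\nabla e^{s\Delta}u(t-\tau s)\,ds,
\end{equation}
in the sense of distributions, for some measurable $f$ with values in $\K$.
\end{definition}

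By \eqref{SG}, the integrand in \eqref{anc} is bounded by
\begin{equation}\label{dom}
C\min\big\{s^{-1/2}\sup u,\ Ms^{-3/2}\big\}.
\end{equation}
Hence $q$ is bounded, and $ufq$ is bounded in $L^1\cap L^\infty$. Linear theory shows that $u$ is uniformly continuous, tends to zero at spatial infinity for each $t$, and has constant mass. On bounded time intervals, $u\in C_tL^1_x\cap L^2_tH^1_x$ and $\partial_tu\in L^2_tH^{-1}_x$.

The set $\mathcal A(\tau,\K,M)$ is invariant under translations in space, backward translations in time, and the scaling
\begin{equation}\label{scal}
u^R(x,t):=R^2u(Rx,R^2t).
\end{equation}
For $M=8\pi$ it contains the steady state $8(1+|x|^2)^{-2}$.

\begin{proposition}\label{prop:red}
If $\mathcal A(\tau,\K,2m)=\{0\}$, then the controls with values in $\K$ cannot cause collapse in \eqref{N}.
\end{proposition}

\begin{proof}
By \eqref{gradv} and the continuation criterion, it suffices to bound $u$. If there is no bound, we find controls $f_j$, solutions $(u_j,v_j)$, points $x_j\in\overline\Omega$ and times $t_j\ge t_*$ with
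\[
\ell_j^{-2}:=u_j(x_j,t_j)=\sup_{t\le t_j}\|u_j(t)\|_\infty\to\infty .
\]

\textbf{Step 1. Compactness.} On $\Omega_j:=(\Omega-x_j)/\ell_j$, for $-t_j\ell_j^{-2}<t\le0$, set
\[
(\tilde u_j,q_j,\tilde f_j)(x,t):=(\ell_j^2u_j,\ \ell_j\nabla v_j,\ f_j)(x_j+\ell_jx,\ t_j+\ell_j^2t).
\]
Then $0\le\tilde u_j\le1=\tilde u_j(0,0)$, and $\partial_t\tilde u_j=\Delta\tilde u_j-\nabla\cdot(\tilde u_j\tilde f_jq_j)$ with the no-flux condition. Let $S_j$ be the Neumann semigroup of $\Omega_j$. Formula \eqref{Duh} gives
\begin{equation}\label{qj}
q_j(t)=O(\ell_j)+\int_0^{(t+t_j\ell_j^{-2})/\tau}e^{-\alpha_0\ell_j^2s}\,\nabla S_j(s)\,\tilde u_j(t-\tau s)\,ds .
\end{equation}
Since \eqref{SG} is scale invariant, the integrand is at most $C\min\{s^{-1/2},ms^{-3/2}\}$. Thus $q_j$ is uniformly bounded.

Along a subsequence, $\Omega_j$ converges locally smoothly to a set $H$ that is either $\R^2$ or a half-plane with $0\in\overline H$. By the local estimates, we may assume that $\tilde u_j\to u$ locally uniformly up to the boundary, that the gradients converge weakly in $L^2$ on bounded sets, and that $\tilde f_j\overset*\rightharpoonup f$. Here $f$ has values in $\K$, $u(0,0)=1$ and $\int_Hu(t)\le m$. If $H$ is a half-plane, we extend $u$ evenly across $\partial H$.

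\textbf{Step 2. The limit equation.} Fix $t'\le0$. The functions $(x,s)\mapsto S_j(s)\tilde u_j(t')(x)$ are bounded by $1$. Any subsequential limit is a bounded weak solution of the Neumann heat equation in $H$ with initial value $u(t')$. By reflection and uniqueness it equals $e^{s\Delta}u(t')$, and the gradients converge by interior estimates. Dominated convergence in \eqref{qj} now shows that $q_j$ converges pointwise in $H\times(-\infty,0]$ to the field $q$ of \eqref{anc}.

We can therefore pass to the limit in the weak formulation, and obtain \eqref{anc} in $H$ with the no-flux condition. If $H$ is a half-plane, let $\sigma$ be the reflection across $\partial H$ and $\Sigma$ its linear part. Then $q(\sigma x,t)=\Sigma q(x,t)$. Set $f(\sigma x,t):=\Sigma f(x,t)\Sigma\in\K$. Using test functions $\varphi+\varphi\circ\sigma$, we see that \eqref{anc} holds in the whole plane. So $u$ is a nonzero element of $\mathcal A(\tau,\K,2m)$, a contradiction.
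\end{proof}

\subsection{Rescaled solutions and a vanishing criterion}
For the rest of this section, let $\tau>0$, $M<8\pi$ and $u_*\in\mathcal A(\tau,\K_+,M)$. We work with $u:=u_*^R$, $R\ge1$, defined in \eqref{scal}, on the time interval $[-2,0]$. \emph{The constants $c,C>0$ never depend on $R$.}

Let $v$ now denote the chemical produced since time $-3$:
\[
v(t):=\int_0^{(t+3)/\tau}e^{s\Delta}u(t-\tau s)\,ds\ge0 .
\]
It is bounded and belongs to $C_tL^1_x\cap H^1_tL^2_x\cap L^2_tH^2_x$. Regarding $f$ as a scalar, we set
\[
U:=1+u,\qquad P:=\nabla\log U,\qquad Z:=\nabla v,\qquad E:=q-Z,\qquad g:=\frac{fu}U .
\]
Then $0\le g\le\min\{1,u\}$ and
\begin{equation}\label{sys}
\partial_tU=\nabla\cdot\big(U(P-gZ-gE)\big),\qquad\tau\partial_tv=\Delta v+u .
\end{equation}
The regularity of $u$ and $v$ justifies the chain rule for $\int F(u,v)$ whenever $F$ is smooth and $F(0,0)=0$. For the linear part of $F$, use $\frac d{dt}\int u=0$ and $\tau\frac d{dt}\int v=\int u$.

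For every integer $j\ge1$,
\[
\|v(t)\|_j\le M\int_0^{3/\tau}(4\pi s)^{-1+1/j}\,ds\le2j\,(12\pi/\tau)^{1/j}.
\]
We sum the exponential series, using $j^j\le e^jj!$ and $2e<6$. We also apply \eqref{dom} for $s\ge1/\tau$. This gives
\begin{equation}\label{basic}
\|v(t)\|_1+\|v(t)\|_2+\int(e^{v(t)/6}-1)+\|E(t)\|_\infty\le C,\qquad-2\le t\le0 .
\end{equation}
Finally, apply \eqref{MT} to $h=j(\log U-1)_+$, for which $|\{h\neq0\}|\le M$. We get
\begin{equation}\label{uj}
\int u^j\le C\exp\Big(\frac{j^2\|P\|_2^2}{16\pi}\Big),\qquad j=2,3 .
\end{equation}

\begin{lemma}\label{lem:crit}
Suppose that, uniformly in $R\ge1$,
\begin{equation}\label{crit}
\int_{-1}^0\big(\|P\|_2^2+\|Z\|_2^2\big)\,dt\le C .
\end{equation}
Then $u_*(\cdot,0)=0$.
\end{lemma}

\begin{proof}
Assume that $u_*(\cdot,0)\ne0$. For each $R$, choose $t_1\in(-1,0)$ with $\|P(t_1)\|_2+\|Z(t_1)\|_2\le C$.

\textbf{Step 1. A lower bound at time $t_1$.} Test the equations \eqref{sys} with $u$ and $-\Delta v$, respectively. With \eqref{GN4} and Young's inequality, we obtain
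\[
\frac d{dt}\|u\|_2^2\le C\big(1+\|Z\|_4^4\big)\|u\|_2^2,\qquad\tau\frac d{dt}\|Z\|_2^2+\|\Delta v\|_2^2\le\|u\|_2^2,\qquad\|Z\|_4^4\le C\|Z\|_2^2\|\Delta v\|_2^2 .
\]
As long as $\|u\|_2\le1$ on $[t_1,t]$, the last two inequalities give $\int_{t_1}^t\|Z\|_4^4\le C$. The first then gives $\|u(t)\|_2\le C_0\|u(t_1)\|_2$, with $C_0\geq1$. If $C_0\|u(t_1)\|_2<1$, a continuity argument yields $\|u(0)\|_2\le1$. But $\|u(0)\|_2=R\|u_*(0)\|_2\to\infty$. Hence $\|u(t_1)\|_2\ge1/C_0$ for large $R$.

\textbf{Step 2. Localization.} Let $h:=\log U(t_1)$. Since $h^2\le u(t_1)$, we have $\|h\|_{H^1}\le C$. For each $\varepsilon>0$, we have $u^2\le C_\varepsilon h^3+\varepsilon(u+u^3)$ at time $t_1$. Step 1 and \eqref{uj} therefore give $\int h^3\ge c$.

As in the vanishing lemma of Lions \cite{Lio}, we sum the inequality
\[
\int_Sh^3\le C\|h\|_{L^1(S)}\|h\|_{H^1(S)}^2
\]
over the unit squares $S$ of a grid. One of them must satisfy $\int_Sh\ge c$. Since $\|h\|_2\le C$ and $u(t_1)\ge h$, there is $c_1>0$, independent of $R$, such that
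\begin{equation}\label{vis}
|\{x\in S:\ u(x,t_1)\ge c_1\}|\ge c_1 .
\end{equation}

\textbf{Step 3. A logarithmic estimate.} We follow an idea of Nash \cite{Nas}. Let $0\le\zeta\le1$ be a translate of a fixed cut-off function, equal to $1$ on $S$. For $\delta>0$, put $h_\delta:=\log(1+u/\delta)$. Then
\[
\frac d{dt}\int\zeta^2h_\delta=\int(\zeta^2\nabla h_\delta-2\zeta\nabla\zeta)\cdot\Big(\nabla h_\delta-\frac{fu}{u+\delta}\,q\Big)\ge-C\int\big(\zeta^2|q|^2+|\nabla\zeta|^2\big),
\]
with $C$ independent of $\delta$. Integrate over $(t_1,0)$, and use \eqref{basic}, \eqref{crit} and \eqref{vis}:
\[
c_1\log\Big(1+\frac{c_1}\delta\Big)\le C+\int h_\delta(0)=C+\int R^{-2}\log\Big(1+\frac{R^2u_*(x,0)}\delta\Big)dx .
\]
For fixed $\delta$, the last integral tends to $0$ as $R\to\infty$, by dominated convergence. Letting $\delta\to0$ afterwards gives a contradiction.
\end{proof}

\subsection{The Liouville theorem for $\tau\ge2$}

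\begin{proposition}\label{prop:a}
If $\tau\ge2$ and $M<8\pi$, then $\mathcal A(\tau,\K_+,M)=\{0\}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:crit} and translation in time, it suffices to prove \eqref{crit}. Set
\[
k:=\frac1{2(\tau-1)},\qquad b:=\tau k=k+\frac12\in\Big(\frac12,1\Big],\qquad W:=U^{-k}e^{bv},
\]
and
\[
\Phi:=\int(W-1),\qquad Y:=\int(W-1)_+,\qquad D:=\int W\big(|P|^2+|Z|^2+u\big).
\]
Since $1-W\le ku$, we have $-kM\le\Phi\le Y$.

\textbf{Step 1. The derivative of $\Phi$.} Because $b=\tau k$,
\[
\frac1k\,\partial_tW=-\frac WU\,\partial_tU+W(\Delta v+u).
\]
Using \eqref{sys} and integrating by parts, we find
\begin{equation}\label{dPhi}
\frac1k\Phi'=-\int W\mathcal B+\int Wu+\int Wg\,E\cdot\big((k+1)P-bZ\big),
\end{equation}
where
\[
\mathcal B:=\big((k+1)P-bZ\big)\cdot(P-gZ)+(bZ-kP)\cdot Z .
\]
Let $N:=P-Z$ and $\theta:=1-g\in[0,1]$. Then $(k+1)P-bZ=\frac12P+bN$ and $bZ-kP=\frac12P-bN$. Expanding,
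\begin{align*}
\mathcal B&=\tfrac12|P|^2-bP\cdot N+2b|N|^2+\theta Z\cdot\big(\tfrac12Z+(b+\tfrac12)N\big)\\
&=\tfrac12|P-bN|^2+\tfrac\theta2\big|Z+(b+\tfrac12)N\big|^2+\Big(2b-\tfrac12b^2-\tfrac\theta2(b+\tfrac12)^2\Big)|N|^2 .
\end{align*}
The last coefficient is at least $\frac32b-b^2-\frac18$, which is at least $\frac38$ on $[\frac12,1]$. Thus, for every value of the control,
\begin{equation}\label{B}
\mathcal B\ge\tfrac12|P-bN|^2+\tfrac38|N|^2\ge c\big(|P|^2+|Z|^2\big).
\end{equation}

\textbf{Step 2. The production term.} Given $\varepsilon>0$, choose a smooth function $\eta:[0,\infty)\to[0,1]$ and a number $A_\varepsilon$ such that
\[
\eta=0\ \text{ on }[0,1/\varepsilon],\qquad\eta=1\ \text{ on }[A_\varepsilon,\infty),\qquad(1+s)|\eta'(s)|\le\varepsilon .
\]
For a.e.\ $t$, the function $\psi:=\eta(u)W^{1/2}u^{1/4}$ belongs to $H^1$ and has compact support. Since $\nabla u=UP$ and $\nabla\log W+\frac12P=P-bN$,
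\[
\nabla\psi=\tfrac12W^{1/2}u^{1/4}\Big[\eta(u)\Big(P-bN+\frac P{2u}\Big)+2U\eta'(u)P\Big].
\]
Lemma \ref{lem:Bar}(a) with $\rho=u(t)$ gives
\[
\int\eta(u)^2Wu\le\frac M{16\pi}\int W\big(|P-bN|+3\varepsilon|P|\big)^2 .
\]
Also, $\int(1-\eta(u)^2)Wu\le A_\varepsilon Y+M$. The hypothesis $M<8\pi$ says exactly that $\frac M{16\pi}<\frac12$. By \eqref{B}, we can therefore fix $\varepsilon$ and $\kappa<1$ such that
\[
\int Wu\le\kappa\int W\mathcal B+C(1+Y).
\]
Moreover $\int Wg^2\le Y+M$, so the last term of \eqref{dPhi} is at most $C(1+Y)^{1/2}D^{1/2}$. Altogether,
\begin{equation}\label{dPhi2}
\Phi'+cD\le C(1+Y).
\end{equation}

\textbf{Step 3. A bound independent of $\Phi(-2)$.} Since $W\le e^v$, \eqref{basic} gives $\int(W^{1/6}-1)_+\le C$. Let $\omega:=(\sqrt W-2)_+$. Considering the sets $\{W\le4\}$ and $\{W>4\}$ separately, we deduce that
\[
Y\le C+2\int\omega^2,\qquad\int\omega^{1/3}\le C .
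\]
We also have $\int|\nabla\omega|^2\le CD$. By H\"older's inequality and \eqref{GN4},
\[
\int\omega^2\le\Big(\int\omega^{1/3}\Big)^{6/11}\Big(\int\omega^4\Big)^{5/11}\le C\Big(D\int\omega^2\Big)^{5/11}.
\]
Hence $Y\le C(1+D^{5/6})$, and \eqref{dPhi2} yields
\[
\Phi'+cD\le C,\qquad\Phi'+c\,\Phi_+^{6/5}\le C\qquad\text{on }(-2,0).
\]
The second inequality is superlinear, so $\Phi(-1)\le C$ regardless of $\Phi(-2)$. Integrating the first, and using $\Phi(0)\ge-kM$, we obtain
\begin{equation}\label{Wu}
\int_{-1}^0\!\!\int Wu\le C .
\end{equation}

\textbf{Step 4. Proof of \eqref{crit}.} Put $X_P:=\int_{-1}^0\|P\|_2^2\,dt$ and $X_Z:=\int_{-1}^0\|Z\|_2^2\,dt$. Both are finite. We have
\[
\frac d{dt}\int\log U=\int P\cdot(P-gZ-gE),\qquad0\le\int\log U\le M,\qquad\|gE\|_2\le C .
\]
Consequently $X_P\le M+\sqrt{X_P}(\sqrt{X_Z}+C)$, and so
\begin{equation}\label{XP}
\sqrt{X_P}\le\sqrt{X_Z}+C .
\end{equation}
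Next, test the equation for $v$ with $v$. Since $\tau v-\log U=k^{-1}\log W\le W/k$, the bounds \eqref{basic} and \eqref{Wu} give
\[
X_Z\le\int_{-1}^0\!\!\int uv+C\le\frac1\tau\int_{-1}^0\!\!\int u\log U+C .
\]
Let $L:=\exp(\|P\|_2^2/4\pi)$. From $\log U\le\log L+U/L$ and \eqref{uj} with $j=2$, we get
\[
\int u\log U\le\frac M{4\pi}\|P\|_2^2+C .
\]
Therefore $X_Z\le\frac M{4\pi\tau}X_P+C$. As $M<8\pi\le4\pi\tau$, this and \eqref{XP} imply \eqref{crit}.
\end{proof}

\subsection{The Liouville theorem for arbitrary $\tau>0$}

\begin{proposition}\label{prop:b}
If $\tau>0$ and $M<2m_Q$, then $\mathcal A(\tau,\K_+,M)=\{0\}$.
\end{proposition}

\begin{proof}
We again verify \eqref{crit}. We use a free energy in which the interaction term has half its usual weight:
\begin{equation}\label{L}
\mathcal L:=\int(U\log U-u)-\frac12\int uv+\frac{1+\tau}4\int|Z|^2 .
\end{equation}
Let $I:=\int U|P|^2$ and, in this proof, $D:=I+\|u\|_2^2+\|\partial_tv\|_2^2$. By \eqref{basic},
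\begin{equation}\label{ZD}
\|Z\|_2^2\le\|v\|_2\|\Delta v\|_2\le CD^{1/2}.
\end{equation}

\textbf{Step 1. Dissipation.} By \eqref{sys},
\[
\mathcal L'=-\int U\big(P-\tfrac12Z\big)\cdot(P-gZ-gE)+\frac\tau2\int u\,\partial_tv-\frac{\tau(1+\tau)}2\|\partial_tv\|_2^2 .
\]
We use the identities
\[
\big(P-\tfrac12Z\big)\cdot(P-gZ)=\tfrac12\big(|P|^2-P\cdot Z\big)+\tfrac12(1-g)|P|^2+\tfrac12g|P-Z|^2
\]
and $\int UP\cdot Z=\|u\|_2^2-\tau\int u\,\partial_tv$. The terms in $u\,\partial_tv$ cancel. Since $0\le g\le1$, we obtain
\[
\mathcal L'\le-\frac12\big(I-\|u\|_2^2\big)-\frac{\tau(1+\tau)}2\|\partial_tv\|_2^2+\int fu\,E\cdot\big(P-\tfrac12Z\big).
\]
By \eqref{ZD}, the last integral is at most $C\sqrt{MI}+C\|u\|_2\|Z\|_2\le C(1+D^{3/4})$.

Let $h:=\sqrt U-1$. Then $h^2\le u$, $\|\nabla h\|_2^2=I/4$, and $u^2\le(1+\varepsilon)h^4+C_\varepsilon h^2$. By \eqref{GN4},
\[
\|u\|_2^2\le(1+\varepsilon)\frac M{2m_Q}\,I+C_\varepsilon .
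\]
Since $M<2m_Q$, a small $\varepsilon$ gives $\mathcal L'+cD\le C$.

\textbf{Step 2. Bounds for $\mathcal L$.} We have $U\log U-u\le u^{3/2}$ and $\int u^{3/2}\le\sqrt M\|u\|_2$. With \eqref{ZD}, this gives $\mathcal L\le CD^{1/2}$.

For a lower bound, now take $h:=\frac12(v-1)_+$ and $L:=\exp(\|Z\|_2^2/64\pi)$. On $\{h>0\}$, use Young's inequality in the form $uh\le u\log L+u\log U+e^h/L$. This set has bounded measure by \eqref{basic}. Thus \eqref{MT} gives
\[
\frac12\int uv\le\int u\log U+\frac M{64\pi}\|Z\|_2^2+C .
\]
As $\frac M{64\pi}<\frac14$, it follows that $\mathcal L\ge-C$.

We now have $\mathcal L'+c\mathcal L_+^2\le C$ on $(-2,0)$, so $\mathcal L(-1)\le C$. Then $\int_{-1}^0D\,dt\le C$. Together with $\|P\|_2^2\le I$ and \eqref{ZD}, this proves \eqref{crit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
Take $M=2m$. Proposition \ref{prop:a} in case (a), and Proposition \ref{prop:b} in case (b), give $\mathcal A(\tau,\K_+,2m)=\{0\}$. Proposition \ref{prop:red} completes the proof. \qed

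\section{Proof of the second main Theorem}\label{sec4}

By Proposition \ref{prop:red}, Theorem \ref{thm2} follows from the next result with $M=2m$.

\begin{proposition}
For each $M<8\pi$ there is $\tau_0>0$ such that $\mathcal A(\tau,\K_1,M)=\{0\}$ for $0\le\tau\le\tau_0$.
\end{proposition}

\begin{proof}
In Steps 1 and 2, let $u\in\mathcal A(0,\K_1,M)$. Then $q(t)=-\frac x{2\pi|x|^2}*u(t)$.

\textbf{Step 1. A space-time estimate for $\tau=0$.} For $\delta>0$, set
\[
\Psi_\delta:=\int\big(\sqrt{u+\delta}-\sqrt\delta\big)\ge0,\qquad h:=(u+\delta)^{1/4}-\delta^{1/4}.
\]
Since $|f|\le1$, Young's inequality gives
\[
\Psi_\delta'=\frac14\int\frac{\nabla u\cdot(\nabla u-ufq)}{(u+\delta)^{3/2}}\ge\frac18\int\frac{|\nabla u|^2-u^2|q|^2}{(u+\delta)^{3/2}}\ge2\int|\nabla h|^2-\frac18\int\sqrt u\,|q|^2 .
\]
We have $h^4\le u$. Distinguishing large and bounded values of $u/\delta$, we also have
\[
h^6\ge(1-\varepsilon)u^{3/2}-C_\varepsilon\sqrt\delta\,u .
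\]
By \eqref{GN6} and Lemma \ref{lem:Bar}(b),
\[
\Psi_\delta'\ge\Big(\frac{2\pi(1-\varepsilon)}M-\frac M{32\pi}\Big)\int u^{3/2}-C_\varepsilon\sqrt\delta .
\]
Because $M<8\pi$, we can fix $\varepsilon$ so that the coefficient is positive. Then
\[
\int_{-T}^0\!\int u^{3/2}\le C\Psi_\delta(0)+C\sqrt\delta\,T .
\]
Observe that $\sqrt\delta\,\Psi_\delta(0)\le\int\min\{u(0),\sqrt{\delta u(0)}\}\to0$ as $\delta\to0$. Choose $\delta=\eta^2/T$, divide by $\sqrt T$, and let first $T\to\infty$ and then $\eta\to0$. We obtain
\begin{equation}\label{small}
\int_{-T}^0\!\int u^{3/2}=o(\sqrt T)\qquad\text{as }T\to\infty .
\end{equation}

\textbf{Step 2. Vanishing for $\tau=0$.} Suppose that $m_0:=\int u(0)>0$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:Bar}(b), $\int u|q|\le C\int u^{3/2}$. Let $\zeta$ be a standard cut-off function, equal to $1$ on the ball $B_L$ and supported in $B_{2L}$, where $L=A\sqrt T$. For $-T\le t\le0$, the equation gives
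\[
\int\zeta u(t)\ge\int\zeta u(0)-\frac{CMT}{L^2}-\frac CL\int_{-T}^0\!\int u^{3/2}.
\]
Fix $A$ with $CM/A^2\le m_0/4$. By \eqref{small}, the right-hand side is at least $m_0/2$ for large $T$. H\"older's inequality on $B_{2L}$ then yields $\int u(t)^{3/2}\ge c/\sqrt T$ on $[-T,0]$, contradicting \eqref{small}. Hence $m_0=0$, and $u=0$ by conservation of mass.

\textbf{Step 3. Small positive $\tau$.} Suppose that $\tau_j\to0$ and $0\ne u_j\in\mathcal A(\tau_j,\K_1,M)$. After scaling and translation, $u_j\le1$ and $u_j(0,0)\ge\frac12$. By \eqref{dom}, the fields $q_j$ are uniformly bounded. Along a subsequence, $u_j\to u$ locally uniformly and $f_j\overset*\rightharpoonup f$, where $f$ has values in $\K_1$.

For fixed $s$ and $t$, the functions $u_j(t-\tau_js)$ converge to $u(t)$ locally uniformly and boundedly. By \eqref{dom} and dominated convergence, $q_j(t)\to\int_0^\infty\nabla e^{s\Delta}u(t)\,ds$ pointwise. Hence $u\in\mathcal A(0,\K_1,M)$ and $u(0,0)\ge\frac12$. This contradicts Step 2.
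\end{proof}

\section{Existence of optimal controls}\label{sec5}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
We use the direct method as in \cite[Section 4]{SWY}, with Theorem \ref{thm1} in place of the logistic estimates. Controls are extended by zero for $t>T$.

Let $(u_n,v_n,f_n)$ be a minimizing sequence. By Theorem \ref{thm1}, $u_n$ and $\nabla v_n$ are uniformly bounded. Hence $u_n$ is bounded in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;(H^1(\Omega))')$. Along a subsequence, it converges weakly in this space and, by the Aubin--Lions lemma, strongly in $L^2(\Omega_T)$. The linear chemical equation then gives $\nabla v_n\to\nabla v$ in $L^2(\Omega_T)$. We may also assume that $f_n\overset*\rightharpoonup f$, with $\xi_1\le f\le\xi_2$.

It follows that $u_nf_n\nabla v_n\rightharpoonup uf\nabla v$ in $L^2(\Omega_T)$ and $u_n(T)\rightharpoonup u(T)$ in $L^2(\Omega)$. Thus $(u,v)$ solves \eqref{KS} with control $f$. Each term of $J$ is lower semicontinuous under these convergences, so $f$ is optimal.
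\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:Bar}}\label{app}

The argument is a planar form of the method of Hijazi \cite{Hij} and B\"ar \cite{Bar}; see \cite{Tai} for the formulation with a potential. Identify $\R^2$ with $\mathbb C$, so that $\Delta=4\partial\bar\partial$. Let
\[
\mathcal Ch(x):=\frac1\pi\int\frac{h(y)}{x-y}\,dy
\]
be the Cauchy transform, which satisfies $\bar\partial\mathcal Ch=h$. Set $w:=\rho^{1/4}$ and $Kh:=w\,\mathcal C(wh)$. We claim that
\begin{equation}\label{norm}
\|K\|_{L^2\to L^2}^2\le\frac1\pi\int w^4 .
\end{equation}
For (a), apply \eqref{norm} to $h=\bar\partial\psi/w$, using $\psi=\mathcal C\bar\partial\psi$ and $|\bar\partial\psi|=\frac12|\nabla\psi|$. For (b), apply it to $h=\rho^{3/4}$, using $|q|=\frac12|\mathcal C\rho|$.

By the Hardy--Littlewood--Sobolev inequality, $\mathcal C$ maps $L^{4/3}$ to $L^4$. So $K$ depends continuously on $w\in L^4$, and it suffices to prove \eqref{norm} for $0\le w\in C_c^\infty$ with $K\ne0$. Then $K$ is compact. With $\lambda:=\|K\|$, there are nonzero $h_1,h_2$ such that $Kh_2=\lambda h_1$ and $K^*h_1=\lambda h_2$. Set
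\[
A:=\lambda^{-1}\mathcal C(wh_2),\qquad B:=-\lambda^{-1}\mathcal C(w\overline{h_1}),\qquad V:=w^2/\lambda .
\]
Since $\mathcal C^*h=-\overline{\mathcal C\bar h}$, we have $wA=h_1$ and $wB=\overline{h_2}$. Therefore
\[
\bar\partial A=V\overline B,\qquad\bar\partial B=-V\overline A .
\]
The functions $A$ and $B$ are smooth by elliptic regularity, and are $O(1/|x|)$ at infinity. Differentiating,
\[
\partial\bar\partial A=\overline B\,\partial V-V^2A,\qquad\partial\bar\partial B=-\overline A\,\partial V-V^2B .
\]
For $n:=|A|^2+|B|^2\not\equiv0$, these equations give
\[
\bar\partial n=A\,\overline{\partial A}+B\,\overline{\partial B},\qquad\partial\bar\partial n=|\partial A|^2+|\partial B|^2-V^2n .
\]
Since $|\bar\partial n|^2\le n(|\partial A|^2+|\partial B|^2)$, we have $\Delta\log(n+\varepsilon)\ge-4V^2$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$, we see that
\[
\log n+\frac2\pi\,\log|\cdot|*V^2
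\]
is subharmonic and not identically $-\infty$. For large $|x|$ it is at most $\big(\frac2\pi\int V^2-2\big)\log|x|+C$. The maximum principle forces $\int V^2\ge\pi$, which is \eqref{norm}. \qed

\end{document}
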